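# Joint Clustering and Classification with Two Hidden Clusters Is Hard Even When Polynomially Many Are Allowed

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a problem posed by Dai et al. for healthcare prediction. The positive class splits into hidden clusters, and each cluster is separated from the negative class by its own linear classifier. We show that, in the worst case, fitting extra clusters does not make this problem tractable, even when two sparse classifiers with inverse-polynomial margin fit the data perfectly. Let $N$ be the number of samples and fix any $\eta>0$. Unless NP = RP, no polynomial-time algorithm finds $N^{1-\eta}$ linear classifiers that reject all negative samples and together accept half of the positive ones, although $N$ classifiers always suffice. Under the same assumption, a union of two halfspaces in $\mathbb R^D$ cannot be PAC learned to error $\epsilon$ in time $\mathrm{poly}(D,1/\epsilon)$ by a union of any number of halfspaces. Earlier results known to us exclude only $D^{o(1)}$ halfspaces. Under the randomized Exponential Time Hypothesis, time $2^{D^{c_0}}\mathrm{poly}(1/\epsilon)$ is also insufficient for some constant $c_0>0$, whereas unrestricted predictors can be learned on the same data in quasi-polynomial time.

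## 1 Introduction

Patients are hospitalized for different reasons, and a prediction is more useful to a physician when it indicates which reason applies. With this in mind, Dai et al. [1] model hospitalized patients as a mixture of hidden clusters and fit one sparse Support Vector Machine (SVM) per cluster. Their alternating method converges, but carries no guarantee on the quality of the solution it reaches.

Finding the fewest clusters has long been known to be NP-hard [2, 3]. This need not trouble a practitioner, for whom the number of clusters is a tuning parameter. If two disease subtypes explain the data, a model with somewhat more than two would still be useful. The relevant question is therefore *how many clusters an efficient algorithm needs when two are enough*.

We show that, unless NP = RP, it needs almost one cluster per sample in the worst case. The same construction rules out polynomial-time PAC learning of a union of two halfspaces by unions of polynomially many. By exchanging the labels, this also holds for intersections. Under the randomized Exponential Time Hypothesis, we obtain an exponential-type lower bound on the running time of such learners.

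The main idea is short. If $s_1,\dots,s_m\in\{\pm1\}$ and $m=4r^2+1$, then $\sum_{i<j}s_is_j$ never lies in $(-2r,2r)$. We build positive samples on which any solution of a constraint satisfaction problem produces such a sum. Its sign splits the positive class into two clusters, and we can generate the samples without knowing that sign. The negative samples force every classifier to behave like a fractional solution. When the constraints are far from satisfiable, a fractional solution is undecided about nearly all terms of the sum, so it almost never reaches the threshold.

Our results concern worst-case data with integer features, and models in which each cluster's classifier must reject the negative class. The learning bounds use an error parameter that shrinks with the dimension. They do not show that prediction by arbitrary means is hard.

Sec. 2 discusses earlier work and Sec. 3 sets up the problem. Sec. 4 states the main theorems and gives the reduction. Sec. 5 constructs the input to the reduction and completes the proofs. Sec. 6 concludes.

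## 2 Related work

Megiddo [2] and Blum and Rivest [3] proved that fitting exactly two halfspaces is NP-hard. Alekhnovich et al. [4] used hypergraph coloring to exclude any constant number of halfspaces in the hypothesis. They also excluded polynomial-size hypotheses, but for targets with a growing number of halfspaces. Stronger coloring results [5] raise the constant to $2^{(\log D)^{c}}$ for a small $c>0$, assuming that NP has no quasi-polynomial-time algorithms. These reductions use one feature per positive sample, so $D$ clusters always suffice on their instances.

Closest to our work, Khot and Saket [6] showed that an intersection of two halfspaces cannot even be weakly learned by a function of constantly many halfspaces, unless NP = RP. We allow far more halfspaces, but treat only unions and small error, so neither result contains the other. Gottlieb et al. [7] give exponential lower bounds for proper learning with a margin. Tiegel [8] gives representation-independent bounds that become superpolynomial when the number of target halfspaces grows.

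On the algorithmic side, Klivans and Servedio [9] learn two halfspaces with margin $\rho$ in time $(1/\rho)^{O(\log(1/\rho))}\mathrm{poly}(D,1/\epsilon)$, using polynomial threshold hypotheses. Alman, Patel and Servedio [10] give a subexponential algorithm that needs no margin. Patel and Vempala [11] output an intersection of halfspaces, in time $2^{\tilde O(\sqrt D)}$ when the margin and the error are inverse polynomial.

We rely on two PCP theorems [12, 13]. Encoding proof systems as quadratic programs over polytopes goes back to [14, 15], and multiplying linear inequalities is the lift of [16]. The clause sampling and fingerprinting in Lemma 5.3 follow the approach of [17, 18]. What we add is the reduction of Sec. 4 and the low-dimensional encoding of Lemma 5.4 that feeds it.

## 3 Problem definition

We are given $N$ samples in $\mathbb R^D$, possibly with repetitions. The positive ones are $\mathbf x_i^+$ and the negative ones are $\mathbf x_j^-$. Write $f_l(\mathbf x)=\boldsymbol\beta^{l\top}\mathbf x+\beta_0^l$ for the score of cluster $l$, and $l(i)$ for the cluster of $\mathbf x_i^+$. After eliminating slack variables, the joint problem of [1] is

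$$
\min_{\boldsymbol\beta^l,\,\beta_0^l,\,l(i)}\ \sum_{l=1}^L\Big(\tfrac12\|\boldsymbol\beta^l\|^2+\lambda^+\!\!\sum_{i:\,l(i)=l}\![1-f_l(\mathbf x_i^+)]_+ +\lambda^-\sum_j[1+f_l(\mathbf x_j^-)]_+\Big)\quad\text{s.t. }\|\boldsymbol\beta^l\|_1\le T^l. \tag{1}
$$

A *halfspace* is a set $\{\boldsymbol\beta^\top\mathbf x>t\}$ or $\{\boldsymbol\beta^\top\mathbf x\ge t\}$, where $\boldsymbol\beta=0$ is allowed. It is *admissible* if it contains no negative sample.

We call labeled data *two-cluster separable* if the following hold.

(i) All feature values are integers in $[-D,D]$.

(ii) There are $\boldsymbol\beta^1,\boldsymbol\beta^2\in\{0,1\}^D$ with disjoint supports of size at most $\sqrt D$, and an integer $\beta_0\in[-D,D]$, that define scores $f_l(\mathbf x)=\boldsymbol\beta^{l\top}\mathbf x+\beta_0$.

(iii) On each negative sample both scores are at most $-1$. On each positive sample one score is at least $1$ and the other is at most $-1$.

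Thus the two clusters use different, sparse sets of features, and the margin is at least $1/\mathrm{poly}(D)$. For such data, (1) with $L=2$ and $T^l=\sqrt D$ has optimal value $\mathrm{OPT}_2\le\sqrt D$.

A *polyhedral learner* receives $\epsilon$ and independent samples from a distribution with two-cluster separable support. With probability at least $2/3$, it must output a list of rational halfspaces whose union, taken as the positive region, has error at most $\epsilon$. The length of the list is limited only by the running time.

We use the *randomized Exponential Time Hypothesis* (rETH) in the following form [19]: no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $n$ clauses in time $2^{o(n)}$. Logarithms are in base 2.

## 4 Hardness with extra clusters

Our first result concerns training.

**Theorem 4.1** *Fix $\eta\in(0,1)$. Unless NP = RP, no randomized polynomial-time algorithm achieves either of the following, with probability at least $2/3$, on every two-cluster separable training set.*

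*(a) Output at most $N^{1-\eta}$ admissible halfspaces whose union contains at least half of the positive samples.*

*(b) Output a solution of (1) with $\lambda^+=\lambda^-=1$, at most $N^{1-\eta}$ clusters and any values $T^l$, whose cost is at most $N^{1-\eta}\,\mathrm{OPT}_2$.*

*Under rETH, the same holds for training sets with $D\le(\log N)^{C_0}$, where $C_0$ is an absolute constant.*

The exponent in (a) is optimal, because linear programming finds an admissible halfspace for each positive sample separately. Part (b) applies to every polynomial-time version of the alternating method of [1], whatever its initialization or restart rule.

**Theorem 4.2** *Unless NP = RP, no polyhedral learner runs in time $\mathrm{poly}(D,1/\epsilon)$. Under rETH, there is a constant $c_0>0$ such that no polyhedral learner runs in time $2^{D^{c_0}}\mathrm{poly}(1/\epsilon)$.*

The second bound is tight up to the value of $c_0$, since exhaustive search takes time $2^{O(D)}\mathrm{poly}(1/\epsilon)$. By [9], the same distributions can be learned with unrestricted hypotheses in time $D^{O(\log D)}\mathrm{poly}(1/\epsilon)$. Under rETH, then, explaining these data by clusters is far more expensive than predicting them.

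Both theorems come from a single reduction, whose input we now describe. A *block system* consists of:

- a finite index set $I$ with a distinguished element $0$, and a nonempty list of disjoint *blocks* $B\subseteq I\setminus\{0\}$;
- a list $\mathcal G$ of vectors in $\mathbb Z^I$, which defines the cone $\mathcal K=\{\mu\in\mathbb R^I: g^\top\mu\ge0\text{ for all }g\in\mathcal G\}$;
- a vector $\mu^\circ\in\mathbb Z^I$ with $g^\top\mu^\circ\ge1$ for all $g\in\mathcal G$.

The list $\mathcal G$ must contain the unit vector $e_0$, the unit vector $e_\alpha$ for every $\alpha$ in a block, and $e_0-\sum_{\alpha\in B}e_\alpha$ for every block $B$. So if $\mu\in\mathcal K$ and $\mu_0=1$, then $\mu$ restricts to a subprobability vector on each block. The *size* $W$ is the maximum of $|I|$, the number of blocks, and the absolute values of the entries of $\mu^\circ$ and of the vectors in $\mathcal G$. It does not count the number of inequalities.

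The system is *integral* if $\mathcal K$ contains a vector $z\in\{0,1\}^I$ with $z_0=1$ and exactly one 1 in each block. It is *$\theta$-spread* if, for a uniformly random block $B$,

$$
\mathbb E_B\sum_{\alpha\in B}\mu_\alpha^2\le\theta\mu_0^2\qquad\text{for all }\mu\in\mathcal K. \tag{2}
$$

When $\mu_0=0$, all block coordinates vanish and (2) is automatic.

Algorithm 1 turns a block system into data. Each sample is a pair of $I\times I$ matrices, padded with zero features to dimension $D$.

---
**Algorithm 1** Generating the two classes.

**Input:** a block system of size $W$ and an integer $u\ge1$.

Set $r=4u^2$, $m=4r^2+1$, $K=2r(\mu_0^\circ)^2$ and $D=m^2W^4$.

**Negative class.** List the following $\nu=2|\mathcal G|^2+2$ points:

- $(0,0)$ and $(r\,e_0e_0^\top,\ r\,e_0e_0^\top)$;
- $(-Kg\tilde g^\top,\ 0)$ and $(0,\ -Kg\tilde g^\top)$, for all $g,\tilde g\in\mathcal G$.

**Positive class.** To draw one sample:

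1. Independently for $i=1,\dots,m$, choose a uniformly random block. Let $y_i\in\mathbb R^I$ have independent uniform signs on that block and zeros elsewhere.
2. Set $\Phi=\sum_{i<j}y_iy_j^\top$ and output $(\Phi,-\Phi)$.

---

**Theorem 4.3** *If the system is integral, then the negative points and all possible positive samples of Algorithm 1 are two-cluster separable. If it is $\theta$-spread and $m^6\theta\le1/2$, then every admissible halfspace contains a random positive sample with probability at most $2^{2-u}$.*

*Proof.* All entries are integers of absolute value at most $\max(m^2,2rW^4)\le D$.

Suppose the system is integral, with witness $z$. On a sample $(X_1,X_2)$, define

$$f_l=z^\top X_lz-(r+1),\qquad l=1,2.$$

The two weight vectors have entries in $\{0,1\}$ and disjoint supports of size at most $W^2\le\sqrt D$. Since $z_0=1$ and $g^\top z\ge0$ for all $g\in\mathcal G$, both scores are at most $-1$ on every negative point.

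On a positive sample, each $s_i=z^\top y_i$ equals $\pm1$, and

$$z^\top\Phi z=\sum_{i<j}s_is_j=\tfrac12\Big(\Big(\sum_is_i\Big)^2-4r^2-1\Big).$$

As $m$ is odd, $|\sum_is_i|$ is either at least $2r+1$ or at most $2r-1$. Hence $z^\top\Phi z\ge2r$ or $z^\top\Phi z\le-2r$. One score is therefore at least $r-1\ge1$, and the other is at most $-1$. This proves the first assertion.

Now suppose the system is $\theta$-spread. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product of matrices.

*Claim. If $g^\top P\tilde g\ge0$ for all $g,\tilde g\in\mathcal G$, then $|\langle P,\Phi\rangle|\le u^2P_{00}$ with probability at least $1-2^{1-u}$.*

For blocks $B,\tilde B$ and indices $\alpha\in B$, $\tilde\alpha\in\tilde B$, the required members of $\mathcal G$ give

$$
P_{\alpha\tilde\alpha}\ge0,\qquad \sum_{\alpha\in B}P_{\alpha\tilde\alpha}\le P_{0\tilde\alpha},\qquad \sum_{\tilde\alpha\in\tilde B}P_{0\tilde\alpha}\le P_{00}. \tag{3}
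$$

If $P_{00}=0$, then $\langle P,\Phi\rangle=0$. So assume $P_{00}=1$. By (3), $|y_i^\top Py_j|\le1$ for all $i,j$.

Row $0$ of $P$ belongs to $\mathcal K$. Fix $y_i$, and average first over the signs and then over the block $\tilde B$ of $y_j$. By (3) and (2),

$$
\mathbb E_{y_j}(y_i^\top Py_j)^2=\mathbb E_{\tilde B}\sum_{\tilde\alpha\in\tilde B}(y_i^\top Pe_{\tilde\alpha})^2\le\mathbb E_{\tilde B}\sum_{\tilde\alpha\in\tilde B}P_{0\tilde\alpha}^2\le\theta. \tag{4}
$$

The same argument applied to $P^\top$ gives (4) with $y_j$ fixed and $y_i$ random.

Call a pair $i<j$ *heavy* if $|y_i^\top Py_j|>m^{-2}$. Given $y_1,\dots,y_{j-1}$, Markov's inequality and (4) show that $j$ is the larger index of some heavy pair with probability at most $m^5\theta$. This event depends only on $y_1,\dots,y_j$. The probability that it occurs for at least $u$ indices $j$ is therefore at most

$$\binom mu(m^5\theta)^u\le(m^6\theta)^u\le2^{-u}.$$

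Exposing the vectors in reverse order gives the same bound for the smaller indices of heavy pairs. Outside these two events there are at most $(u-1)^2$ heavy pairs, each contributing at most $1$ in absolute value. All other pairs together contribute at most $1/2$. Thus $|\langle P,\Phi\rangle|\le(u-1)^2+\frac12\le u^2$, which proves the claim.

Consider an admissible halfspace with weight matrices $(P_1,P_2)$ and threshold $t$. Weights on the padding play no role. Admissibility gives

$$t\ge0,\qquad r\big((P_1)_{00}+(P_2)_{00}\big)\le t,\qquad g^\top P_l\,\tilde g\ge-t/K.$$

Set $\hat P_l=P_l+(t/K)\mu^\circ\mu^{\circ\top}$. Both matrices satisfy the hypothesis of the claim, and by the choice of $K$,

$$(\hat P_1)_{00}+(\hat P_2)_{00}\le\frac tr+\frac{2t(\mu_0^\circ)^2}{K}=\frac{2t}r.$$

The added terms cancel on a positive sample. So, with probability at least $1-2^{2-u}$,

$$\langle P_1,\Phi\rangle-\langle P_2,\Phi\rangle=\langle\hat P_1,\Phi\rangle-\langle\hat P_2,\Phi\rangle\le u^2\cdot\frac{2t}r=\frac t2.$$

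Such a sample lies outside the halfspace. This is clear if $t>0$. If $t=0$, the halfspace is open, because it excludes the origin. ∎

The next lemma transfers this bound to a finite training set.

**Lemma 4.4** *Fix a finite nonempty set of negative points in $\mathbb R^D$. Suppose every admissible halfspace has probability at most $p$ under the positive distribution, and draw $N^+$ independent positive samples. With probability at least $1-((N^+)^2p)^{D+1}$, every admissible halfspace contains at most $2D+1$ of them.*

*Proof.* Let $\mathcal N$ be the convex hull of the negative points. For a set $S$ of positive samples whose hull misses $\mathcal N$, let $v(S)$ be the unique shortest vector in $\mathrm{conv}(S)-\mathcal N$. Define the admissible halfspace

$$H(S)=\Big\{\mathbf x: v(S)^\top\mathbf x>\max_{\mathbf y\in\mathcal N}v(S)^\top\mathbf y\Big\}.$$

Minimality of $v(S)$ gives $v(S)^\top(\mathbf x-\mathbf y)\ge\|v(S)\|^2>0$ for $\mathbf x\in S$ and $\mathbf y\in\mathcal N$. Hence $S\subseteq H(S)$.

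Suppose an admissible halfspace contains a set $S$ of $2D+2$ samples. Then $\mathrm{conv}(S)$ misses $\mathcal N$. By Carathéodory's theorem, some $S_0\subset S$ of size $D+1$ has $v(S_0)=v(S)$. So $H(S_0)$ contains $D+1$ further samples. For fixed indices, those samples are independent of $S_0$, and this has probability at most $p^{D+1}$. There are at most $(N^+)^{2(D+1)}$ choices of indices. ∎

## 5 Block systems from satisfiability

A constraint satisfaction problem (CSP) has variables $v$ over an alphabet $\Sigma$ and a list of constraints. Each constraint $c$ reads some distinct variables and has a set $A_c$ of accepted label tuples. The *value* is the largest fraction of constraints satisfied by one labeling. We use two published theorems, each of which maps a 3-CNF formula with $n$ clauses in polynomial time.

**Fact A** (Dinur, Fischer, Kindler, Raz and Safra [12]). *The formula can be mapped to a CSP of arity at most an absolute constant $k$, with $|\Sigma|=2^{O(\sqrt{\log n})}$. The value is $1$ if the formula is satisfiable, and at most $2^{-\Omega(\sqrt{\log n})}$ otherwise.*

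**Fact B** (Dinur [13]). *For an absolute constant $\gamma>0$, the formula can be mapped to a 3-CNF formula with $n(\log n)^{O(1)}$ clauses. If the original is satisfiable, so is the new formula. Otherwise every assignment violates at least a $\gamma$ fraction of its clauses.*

For the results under NP ≠ RP, the basic linear relaxation suffices.

**Lemma 5.1** *A CSP of arity at most $k$ can be converted to a block system in time polynomial in its size and $|\Sigma|^k$, with size and number of inequalities polynomial in the same quantities. The system is integral if the value is $1$, and $\delta^{1/k}$-spread if the value is at most $\delta$.*

*Proof.* The coordinates are $0$, the pairs $(v,\sigma)$ with $\sigma\in\Sigma$, and the pairs $(c,a)$ with $a\in A_c$. The pairs $(c,a)$ with a common $c$ form a block. Require all coordinates to be nonnegative, and impose

$$\sum_a\mu_{(c,a)}\le\mu_0,\qquad\sum_\sigma\mu_{(v,\sigma)}\le\mu_0,\qquad\mu_{(c,a)}\le\mu_{(v,a_v)}\ \text{ for each }v\text{ read by }c.$$

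Take $\mu^\circ_{(c,a)}=1$, $\mu^\circ_{(v,\sigma)}=2$ and $\mu_0^\circ=2|\Sigma|^k+1$. The indicator vector of a satisfying labeling witnesses integrality.

Let $\mu\in\mathcal K$ with $\mu_0=1$, and put $p_c=\max_a\mu_{(c,a)}$, with $p_c=0$ if $A_c$ is empty. Label the variables independently, giving $v$ the label $\sigma$ with probability at least $\mu_{(v,\sigma)}$. Constraint $c$ is then satisfied with probability at least $p_c^k$, so $\mathbb E_c\,p_c^k\le\delta$. By Jensen's inequality,

$$\mathbb E_c\sum_a\mu_{(c,a)}^2\le\mathbb E_c\,p_c\le\delta^{1/k}.\qquad∎$$

For the results under rETH we need $\theta$ to be polynomially small in the dimension, and we can afford subexponentially many inequalities. Three further lemmas achieve this.

**Lemma 5.2** *Two block systems of sizes $W,\tilde W$ have a product of size at most $W\tilde W$, with at most $2|\mathcal G||\tilde{\mathcal G}|$ inequalities. It is integral if both factors are. It is $\theta\tilde\theta$-spread if the factors are $\theta$-spread and $\tilde\theta$-spread.*

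*Proof.* Use the index set $I\times\tilde I$, the distinguished element $(0,0)$ and the blocks $B\times\tilde B$. The inequalities are all $g\otimes\tilde g$, together with the required sum inequality for each new block. The vector $\mu^\circ\otimes\tilde\mu^\circ$ has slack at least $1$ in every product inequality. In a sum inequality its slack is at least $\mu_0^\circ\tilde\mu_0^\circ-(\mu_0^\circ-1)(\tilde\mu_0^\circ-1)\ge1$. Integrality is witnessed by $z\otimes\tilde z$.

View a point of the product cone as a matrix $P$. Its column $0$ lies in $\mathcal K$, and each row indexed by an element of a block lies in $\tilde{\mathcal K}$. Hence

$$\mathbb E_{B,\tilde B}\sum_{\alpha\in B,\ \tilde\alpha\in\tilde B}P_{\alpha\tilde\alpha}^2\le\tilde\theta\,\mathbb E_B\sum_{\alpha\in B}P_{\alpha0}^2\le\theta\tilde\theta P_{00}^2.\qquad∎$$

**Lemma 5.3** *Fix $\gamma>0$ and let $M$ be a large prime. A 3-CNF formula with $M$ clauses can be mapped, in time $2^{O(M^{0.6})}$, to a CSP of arity 2 with $\mathrm{poly}(M)$ constraints and labels of $O(M^{0.6})$ bits. The value is $1$ if the formula is satisfiable. It is $O(M^{-0.1})$ if every assignment violates at least a $\gamma$ fraction of the clauses.*

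*Proof.* Put $s=\lceil\sqrt M\rceil$ and $h=\lceil M^{0.1}\rceil$. Split the Boolean variables into $s$ groups of at most $3s$ variables. Let $F$ be a field with $M^6\le|F|\le2M^6$. Regard an assignment to a group as a polynomial over $F$ of degree less than $3s$, with coefficients in $\{0,1\}$. Index the clauses by $\mathbb Z_M$.

The CSP has two kinds of variables.

- A *left* variable $(i,j)\in\mathbb Z_M^2$ owns the clauses $i+j,\ i+2j,\dots,i+hj$. Its label is an assignment to all groups that meet these clauses, which takes at most $9hs$ bits.
- A *right* variable $e\in F$ has a label in $F^s$, with one entry per group.

There is a constraint for every left–right pair. It accepts if the left label satisfies the clauses it owns and each of its polynomials, evaluated at $e$, equals the corresponding entry of the right label. A satisfying assignment gives a labeling of value $1$.

For the other direction, fix any labeling. The left labels use at most $M^2$ polynomials for each group. Call $e$ *bad* if two distinct polynomials used for the same group agree at $e$. At most $s\cdot M^4\cdot3s$ points are bad, which is an $O(1/M)$ fraction of $F$.

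If $e$ is not bad, the left labels accepted together with $e$ agree on all shared groups. They therefore extend to a single assignment of the formula. That assignment violates at least a $\gamma$ fraction of the clauses, and none of these left variables owns a violated clause. The $h$ clauses of a random left variable are uniform and pairwise independent. By Chebyshev's inequality, at most a $1/(\gamma h)$ fraction of left variables own no violated clause. The value is thus at most $1/(\gamma h)+O(1/M)$. ∎

These labels are too long to receive one coordinate each. We instead give coordinates to the symbols of their Reed–Solomon encodings.

**Lemma 5.4** *Consider a CSP of arity 2 with $R$ constraints and alphabet $\{0,1\}^\ell$. Let $\tau\ge1$ be an integer, and let $q$ be the least power of 2 with $q\ge64\ell\tau^4$. In time $\mathrm{poly}(R)\,q^{O(q)}$ one can construct a block system of size $\mathrm{poly}(R,q)$, with at most $\mathrm{poly}(R)\,q^{O(q)}$ inequalities. It is integral if the value is $1$, and $(3/\tau)$-spread if the value is at most $1/(64\tau^5)$.*

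*Proof.* Discard variables that no constraint reads. Identify a label, or a pair of labels, with the evaluation table over $\mathbb F_q$ of the polynomial that has those bits as coefficients. Distinct strings of equal length then agree on at most a fraction

$$\kappa=2\ell/q\le1/(32\tau^4)$$

of $\mathbb F_q$.

The coordinates are $0$ and the triples $(o,e,b)$, where $o$ is a variable or a constraint and $e,b\in\mathbb F_q$. For each constraint $c$ and each $e$, the triples $(c,e,b)$ form a block. For a word $w:\mathbb F_q\to\mathbb F_q$, define

$$\mathrm{agr}_o(w)=\frac1q\sum_e\mu_{(o,e,w(e))}.$$

Let $\Lambda_c(w)$ consist of the pairs $a\in A_c$ that agree with $w$ on more than a $1/\tau$ fraction of $\mathbb F_q$. For all choices of the indices, impose

$$\mu_0\ge0,\qquad\mu_{(o,e,b)}\ge0,\qquad\sum_b\mu_{(o,e,b)}\le\mu_0, \tag{5}$$

$$\mathrm{agr}_c(w)\le\frac{\mu_0}{\tau}+\sum_{a\in\Lambda_c(w)}\mathrm{agr}_c(a), \tag{6}$$

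$$\mathrm{agr}_c(a)\le\kappa\mu_0+\mathrm{agr}_v(a_v)\qquad(a\in A_c,\ v\text{ read by }c). \tag{7}$$

We need a Johnson-type bound. Suppose (5) holds with $\mu_0=1$, that $j=2/\omega$ is an integer, and that $\kappa\le\omega^2/2$. Then, for each $o$, *fewer than $2/\omega$ strings of a given length have $\mathrm{agr}_o\ge\omega$.* To see this, take $j$ such strings. At each $e$, the sum of their weights is at most $1$ plus the number of pairs that agree at $e$. Averaging over $e$ gives $2=j\omega\le1+\binom j2\kappa<2$, a contradiction. Applying the bound with $\omega=1/\tau$ to the indicator vector of $w$ gives $|\Lambda_c(w)|<2\tau$.

Multiplying (6) and (7) by $q\tau$ makes all coefficients integers of absolute value at most $q$. For $\mu^\circ$, take $\mu_0^\circ=2q$ and all other coordinates equal to $1$. Every inequality then has slack at least $1$. There are $q^q$ words and at most $2^{2\ell}$ accepted pairs per constraint, which gives the stated time and counts.

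Suppose a labeling satisfies all constraints, and let $a^*$ be its pair at $c$. Let $z$ be the indicator vector of all its evaluation tables, with $z_0=1$. Clearly (5) holds. In (6), either $a^*\in\Lambda_c(w)$ and the right side is at least $1$, or the left side is at most $1/\tau$. In (7), either $a=a^*$ and the right side is at least $1$, or the left side is at most $\kappa$. So the system is integral.

Finally, suppose the value is at most $1/(64\tau^5)$, and let $\mu\in\mathcal K$ with $\mu_0=1$. Let $w_c(e)$ be a symbol $b$ that maximizes $\mu_{(c,e,b)}$. Then

$$\mathbb E_e\sum_b\mu_{(c,e,b)}^2\le\mathrm{agr}_c(w_c)\le1.$$

Call $c$ *concentrated* if $\mathrm{agr}_c(w_c)>2/\tau$. In that case (6) gives some $a\in A_c$ with $\mathrm{agr}_c(a)\ge1/(2\tau^2)$. By (7), both variables $v$ of $c$ satisfy $\mathrm{agr}_v(a_v)\ge\omega$, where $\omega=1/(4\tau^2)$.

By the Johnson-type bound, each variable has fewer than $8\tau^2$ labels with $\mathrm{agr}_v\ge\omega$. Choose one of them uniformly and independently for each variable that has any. Each concentrated constraint is satisfied with probability at least $1/(64\tau^4)$. Hence at most a $1/\tau$ fraction of the constraints are concentrated, and the left side of (2) is at most $2/\tau+1/\tau$. ∎

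*Proof of Theorems 4.1 and 4.2.* Start from a 3-CNF formula with $n$ clauses, where $n$ is large. We run Algorithm 1 in one of two regimes.

*Polynomial regime.* Fact A and Lemma 5.1 give a system that is integral if the formula is satisfiable, and $2^{-\Omega(\sqrt{\log n})}$-spread otherwise. Take $u=\lceil\log^2n\rceil$. Since $m=O(u^4)$, we have $m^6\theta\le1/2$. Both $D$ and $\nu$ are polynomial in $n$.

*Subexponential regime.* Apply Fact B. By repeating clauses, at the cost of halving $\gamma$, make their number $M$ a prime with $n\le M\le n(\log n)^{O(1)}$. Apply Lemma 5.3, and then Lemma 5.4 with $\tau=\lceil M^{0.01}\rceil$, so that $q=O(M^{0.64})$. Take the 2500-fold product by Lemma 5.2.

The resulting system has size $\mathrm{poly}(n)$ and is built in time $2^{O(n^{2/3})}$. It is integral if the formula is satisfiable, and $O(n^{-25})$-spread otherwise. Take $u=n$. Then $m^6=O(n^{24})$, so again $m^6\theta\le1/2$. Here $D\le n^{C_1}$ for an absolute constant $C_1$, and $\nu\le2^{O(n^{2/3})}$. By repeating the list of negative points we may assume $\nu\ge2^{\sqrt n}$.

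In both regimes, Theorem 4.3 shows that a satisfiable formula gives two-cluster separable data. For an unsatisfiable formula, every admissible halfspace has positive mass at most $p=2^{2-u}$. Below, every hypothetical algorithm is stopped at its promised time bound.

*Training.* Draw

$$N^+=\big((4D+2)(1+\nu)\big)^{\lceil1/\eta\rceil}$$

positive samples, and repeat the negative list $N^+$ times. Then $N=N^+(1+\nu)$ and

$$N^{1-\eta}<\frac{N^+}{4D+2}.$$

Call a list of fewer than $N^+/(4D+2)$ admissible halfspaces a *cover* if it contains at least half of the positive samples. This property can be checked in polynomial time.

In both regimes $(N^+)^2p=o(1)$. So if the formula is unsatisfiable, Lemma 4.4 shows that with probability $1-o(1)$ no cover exists.

If the formula is satisfiable, an algorithm for (a) finds a cover. An algorithm for (b) finds a solution of cost at most $N^{1-\eta}\sqrt D<N^+/2$. A negative point with $f_l>0$ would cost more than $N^+$, and each positive sample outside all the sets $\{f_l>0\}$ costs at least $1$. These sets therefore form a cover.

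Either algorithm thus decides satisfiability with bounded error. In the polynomial regime this gives NP ⊆ BPP, and hence NP = RP. In the subexponential regime it takes time $2^{O(n^{2/3})}$, contradicting rETH. There $D\le n^{C_1}\le(\log N)^{2C_1}$, so we may take $C_0=2C_1$. This proves Theorem 4.1.

*Learning.* Use the distribution that, with equal probability, draws a positive sample or a uniform entry of the negative list. Run the learner with $\epsilon=1/(4\nu)$. Accept if all its halfspaces are admissible and their union contains one fresh positive sample.

Suppose the formula is satisfiable. Each negative point has mass at least $1/(2\nu)$, so a hypothesis of error at most $\epsilon$ contains none of them. It also misses at most a $2\epsilon\le1/8$ fraction of the positive class. We therefore accept with probability at least $\frac23\cdot\frac78>\frac12$.

If the formula is unsatisfiable, we accept with probability at most $Lp$, where the number $L$ of halfspaces is at most the running time. In the polynomial regime, a $\mathrm{poly}(D,1/\epsilon)$ learner has $L\le\mathrm{poly}(n)$. In the subexponential regime, with $c_0=1/(2C_1)$, a $2^{D^{c_0}}\mathrm{poly}(1/\epsilon)$ learner has $L\le2^{O(n^{2/3})}$. In both cases $Lp=o(1)$, so we again decide satisfiability with bounded error. This proves Theorem 4.2. ∎

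## 6 Conclusions

We asked whether extra clusters make joint clustering and classification tractable, and showed that in the worst case they do not. Unless NP = RP, an efficient algorithm needs almost one cluster per sample on data that two sparse classifiers fit perfectly, and two halfspaces cannot be PAC learned by any polynomial-size union of halfspaces. Under rETH, the training problem remains hard in dimension polylogarithmic in the number of samples.

General guarantees for methods based on (1) must therefore rest on more than sparsity, an inverse-polynomial margin and a small true number of clusters. Assumptions on the shape of the negative class are a natural candidate, since our construction depends on choosing that class freely.

Three questions remain open. Does the learning bound hold for constant error, or for Boolean features? What is the best exponent $c_0$? And can two halfspaces be learned in polynomial time when the hypothesis is unrestricted?
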